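# REPAINT Revisited: A Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The REPAINT algorithm of Tao et al. transfers knowledge from a teacher policy by combining on-policy and off-policy actor updates. Its main theorem bounds the number of updates by $\mathcal O(\epsilon^{-1/l})$ with $l=\min\{a,1-a,b\}$, when the step size is $k^{-a}$ and the critic error is $\mathcal O(k^{-b})$. This work gives a one-page proof that starts from the assumptions on rewards and policies. The inequality $e^z\ge 1+z$ replaces the Lipschitz theorem for policy gradients, and the pigeonhole principle replaces all sums over step sizes. The proof includes the cross-entropy term, needs no variance assumption, and also bounds the hitting time of an individual run in probability.

## 1 Introduction

Actor-critic methods in reinforcement learning (RL) update a policy with the help of an imperfect value estimate, so their convergence rate depends on both the step size and the accuracy of the critic. Tao et al. (2021) quantified this dependence for REPAINT, in which a student policy learns from its own samples and from those of a teacher. Their main theoretical result is stated in Section 5.1 of their paper and proved in its Appendix E.

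However, that proof is long. It imports a theorem on the Lipschitz continuity of policy gradients and builds an auxiliary process from tail sums of squared step sizes. It then sums by parts, compares sums with integrals, and separates the cases $b<1$ and $b=1$. The cross-entropy term is discussed afterwards.

In this work, we show that none of these steps is needed. There are three contributions. (1) We derive a one-sided bound on the objective directly from $e^z\ge1+z$. The critic error enters this bound linearly, which removes the variance assumption. (2) We read off the rate from a single iteration: among $n$ consecutive updates, one raises a bounded objective by at most $\mathcal O(1/n)$ in expectation. (3) The same argument covers decaying cross-entropy weights and gives a bound in probability. The proof uses no result from RL or optimization theory.

## 2 Related Work: Convergence Rates in RL

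The analysis of Tao et al. (2021) adapts that of Kumar et al. (2019) and takes *smoothness* of the return from Zhang et al. (2020, Lemma 3.2). The shortest alternative we know is the theory of nonconvex *stochastic gradient* methods (Ghadimi & Lan, 2013) in its biased form (Karimi et al., 2019; Ajalloeian & Stich, 2020). That route also needs a smoothness theorem and a second-moment bound. Its usual step-size-weighted average loses a factor $\log n$ at $a=1/2$, so a further argument is needed to reach the rate considered here. Later policy gradient analyses likewise start from smoothness (Yuan et al., 2022; Paczolay et al., 2026).

The ingredients of our proof are known separately. The *likelihood lower bound* on a nonnegative return comes from expectation-maximization methods for policy search (Dayan & Hinton, 1997; Kober & Peters, 2009). The form closest to ours is due to Le Roux (2016, Lemmas 1–3), and Ghosh et al. (2020) give a state-action version. These works use the bound to design updates that improve the policy. Discarding early iterations to avoid a logarithm is the idea of *suffix averaging* (Nemirovski et al., 2009; Rakhlin et al., 2012). *Stopping times* were applied to biased stochastic gradients by Flynn et al. (2020), among others. Our contribution is to combine these ideas into a proof that needs neither smoothness of the return nor a variance assumption.

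## 3 Background: The REPAINT Update

Consider a Markov decision process with reward $r$ and discount factor $\gamma\in[0,1)$. For a state-action pair $x$, let $\pi(x)$ be the probability, or a density bounded by 1, with which the policy $\pi$ takes that action in that state. The student policy $\pi_\theta$ has value functions $V^{\pi_\theta}$ and $Q^{\pi_\theta}$. We write $\psi_\theta=\nabla\log\pi_\theta$ and $\rho_\theta=\pi_\theta/\pi_{\rm teacher}$.

The on-policy, instance transfer and cross-entropy objectives are

$$
J_{\rm RL}(\theta)=\int V^{\pi_\theta}\,d\mu_{\rm RL},\qquad
J_{\rm ins}(\theta)=\int V^{\pi_\theta}\,d\mu_{\rm ins},\qquad
J_{\rm aux}(\theta)=-\int\log\pi_\theta\,d\mu_{\rm aux}.
$$

Here the $\mu$'s are fixed finite measures, with any normalization. They represent the initial states, the teacher's states (Degris et al., 2012), and state-action pairs with teacher actions. Tao et al. describe these objectives mainly through their gradients, and Section A.1 covers objectives defined only in that way. The representation transfer objective at iteration $k$ is $J^k_{\rm rep}=J_{\rm RL}-\beta_kJ_{\rm aux}$.

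At iteration $k\ge1$, the algorithm draws a student sample $x_k$ and a teacher sample $\tilde x_k$, and computes a critic $\hat Q_k$. With learning rates $\alpha_{1,k}=k^{-a}$ and $\alpha_{2,k}=A_kk^{-a}$, the update is

$$
\theta_{k+1}=\theta_k+k^{-a}g_k(\hat Q_k),
$$

$$
g_k(Q)=\Big(Q(x_k)+\frac{\beta_k}{\rho_{\theta_k}(x_k)}\Big)\psi_{\theta_k}(x_k)
+A_k\,\rho_{\theta_k}(\tilde x_k)\,Q(\tilde x_k)\,\psi_{\theta_k}(\tilde x_k).
\tag{1}
$$

As in the original theorem, there is no clipping or experience selection.

## 4 Theoretical Analysis of REPAINT

This section states the theorem and compares it with the original. The assumptions and the complete proof are in Appendix A.

### 4.1 Convergence Results

Progress is measured by the following quantity, with all gradients evaluated at $\theta_k$:

$$
\begin{aligned}
\mathcal F_k&=\|\nabla J^k_{\rm rep}\|^2+A_k\|\nabla J_{\rm ins}\|^2+(1+A_k)(\nabla J^{k}_{\rm rep})^\top\nabla J_{\rm ins}\\
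&=(\nabla J^k_{\rm rep}+\nabla J_{\rm ins})^\top(\nabla J^k_{\rm rep}+A_k\nabla J_{\rm ins}).
\end{aligned}
\tag{2}
$$

Tao et al. define their iteration count without an expectation. Their proof bounds the version with an expectation, which is the definition in Zhang et al. (2020). We treat both:

$$
K_\epsilon=\min\{k\ge1:\mathbb E\mathcal F_k<\epsilon\},\qquad
\tau_\epsilon=\min\{k\ge1:\mathcal F_k<\epsilon\}.
$$

**Theorem 1.** *Let $0<a<1$, $0<b\le1$ and $l=\min\{a,1-a,b\}$. Under Assumptions 1–4, there is a constant $C$ such that, for all $\epsilon>0$ and $\delta\in(0,1)$,*

$$
K_\epsilon\le 2+2\Big(\frac C\epsilon\Big)^{1/l}
\qquad\text{and}\qquad
\mathbb P\Big(\tau_\epsilon>2+2\Big(\frac{C}{\delta\epsilon}\Big)^{1/l}\Big)\le\delta .
$$

*In particular, $a=1/2$ gives $K_\epsilon=\mathcal O(\epsilon^{-1/b})$ for $b\le1/2$ and $K_\epsilon=\mathcal O(\epsilon^{-2})$ for $b\ge1/2$.*

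### 4.2 Discussion

The first bound is the theorem of Tao et al. We have made explicit three conditions that are implicit there.

- The exponent satisfies $a<1$, since otherwise $l\le0$.
- The ratios $A_k$ are bounded. The original proof absorbs them into its constant.
- The weights $\beta_k$ are nonincreasing. The original proof sets them to zero, its extension treats $J_{\rm rep}$ as one fixed function, and the experiments use geometric decay. All three cases are covered.

**Limits of the statement.** Take one state, $\gamma=0$, $\beta_k=0$, a uniform teacher, and two actions with rewards 0 and 1. Let the student choose the rewarded action with probability $p(\theta)=1/(1+e^{-\theta})$, starting from $\theta_1=0$. Then $J_{\rm RL}=J_{\rm ins}=p$ and $\mathcal F_k=2(1+A_k)p'(\theta_k)^2$.

Let $N$ be an independent random integer with $\mathbb P(N\ge k)=k^{-b}$. Let the critic be zero for $k\le N$ and exact afterwards, so that its expected error is $k^{-b}$. On the event $N\ge k$ we have $\theta_1=\dots=\theta_k=0$. Hence, for $\epsilon\le1/8$,

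$$
\mathbb P(\tau_\epsilon>k)\ge k^{-b},\qquad \mathbb E\mathcal F_k\ge(1+A_k)k^{-b}/8 .
$$

The first inequality gives $\mathbb E\tau_\epsilon=\infty$, so the bound in probability cannot be replaced by a deterministic bound or a bound on the mean. The second gives $K_\epsilon=\infty$ when $A_k=k$, so some restriction on $A_k$ is necessary.

**The sampling assumption.** Like the original proof, we take the update with an exact critic to be unbiased (Assumption 3). For the off-policy term this is a real restriction (Imani et al., 2018). We use it only to identify $\mathcal F_k$ with the derivative of $J^k_{\rm rep}+J_{\rm ins}$ along the conditional mean of $g_k(Q^{\pi_{\theta_k}})$. Without the assumption, the same proof gives Theorem 1 for that derivative.

## 5 Summary and Future Work

We have derived the convergence rate of REPAINT from a likelihood lower bound and a pigeonhole argument. The three exponents $1-a$, $a$ and $b$ appear at a single iteration, where they come from the range of the objective, the length of the step and the error of the critic. The separate almost sure convergence statement of Tao et al., an application of two time-scale theory, is not treated here. A natural next step is to include advantage-based experience selection, whose bias need not vanish as the critic improves.

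## Appendix A: Convergence Rate for REPAINT

We begin with the conditions of Tao et al. on the task and the policies.

**Assumption 1.** The reward satisfies $0\le r\le U$. For every $x$, the score $\psi_\theta(x)$ has norm at most $B$ and is $L$-Lipschitz in $\theta$. Also $\pi_{\rm teacher}\ge b_{\min}>0$. If the cross-entropy term is used, then $\pi_\theta\ge d_{\min}>0$. Otherwise, all terms involving $\beta_k$ or $J_{\rm aux}$ are omitted.

**Assumption 2.** The schedules are deterministic, with $0\le A_k\le\bar A$ and $\beta_1\ge\beta_2\ge\dots\ge0$.

Let $Q_k=Q^{\pi_{\theta_k}}$ be the exact critic. Let $\mathcal H_k$ be the history before the samples of iteration $k$ are drawn, which determines $\theta_1,\dots,\theta_k$.

**Assumption 3.** $\mathbb E[g_k(Q_k)\mid\mathcal H_k]=\nabla J^k_{\rm rep}(\theta_k)+A_k\nabla J_{\rm ins}(\theta_k)$.

**Assumption 4.** $\mathbb E\|\hat Q_k-Q_k\|_\infty\le C_Qk^{-b}$.

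Tao et al. use a linear critic $\xi^\top\varphi$ with $\|\varphi\|\le C_{\rm student}$, whose expected parameter error after $T$ updates is at most $L_1T^{-b}$. Both of their choices, $T=k$ and $T=k+1$, give Assumption 4 with $C_Q=C_{\rm student}L_1$.

We need one lemma on the total objective $\Phi_k=J^k_{\rm rep}+J_{\rm ins}$. In it, $u$ will be the step taken with an exact critic, and $w$ the effect of the critic error.

**Lemma 1.** *There is a constant $c$ such that, for all $k,\theta,u,w$,*

$$
\Phi_k(\theta+u+w)\ge\Phi_k(\theta)+\nabla\Phi_k(\theta)^\top u-c\,(\|u\|^2+\|w\|).
\tag{3}
$$

*Proof.* Put $\theta'=\theta+u+w$ and $\eta=\frac L2\|u\|^2+B\|w\|$. Moving from $\theta$ to $\theta+u$ and then to $\theta'$, the two conditions on the score give

$$
\log\pi_{\theta'}(x)-\log\pi_\theta(x)\ge\psi_\theta(x)^\top u-\eta .
\tag{4}
$$

Integrating against $\mu_{\rm aux}$ proves an inequality of the form (3) for $-J_{\rm aux}$.

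Next, consider a trajectory of pairs $X_0,X_1,\dots$ from a fixed initial state, with rewards $r_t$, and let $\ell_t(\theta)=\sum_{i=0}^t\log\pi_\theta(X_i)$. The transitions do not depend on $\theta$, so

$$
\mathbb E_{\theta'}[r_t]=\mathbb E_\theta\big[r_t\,e^{\ell_t(\theta')-\ell_t(\theta)}\big].
$$

Differentiating at $\theta'=\theta$ gives the identity $\nabla\mathbb E_\theta[r_t]=\mathbb E_\theta[r_t\nabla\ell_t(\theta)]$ of Williams (1992). Using instead $e^z\ge1+z$, inequality (4) and $0\le r_t\le U$, we get

$$
\mathbb E_{\theta'}[r_t]\ge\mathbb E_\theta[r_t]+\big(\nabla\mathbb E_\theta[r_t]\big)^\top u-(t+1)U\eta .
$$

Multiply by $\gamma^t$, sum over $t$, and integrate over the initial state. Derivatives pass through the sums and integrals because $\|\nabla\ell_t\|\le(t+1)B$ and $\sum_t(t+1)\gamma^t<\infty$. This proves inequalities of the form (3) for $J_{\rm RL}$ and $J_{\rm ins}$. Adding them to $\beta_k\le\beta_1$ times the inequality for $-J_{\rm aux}$ gives (3). ∎

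*Proof of Theorem 1.* Let $Y_k=\Phi_k(\theta_k)$. Value functions lie in $[0,U/(1-\gamma)]$ and $0\le-\log\pi_\theta\le\log(1/d_{\min})$. Hence all $Y_k$ lie in one fixed interval, of length $D$ say. Since $J_{\rm aux}\ge0$ and $\beta_k$ is nonincreasing, we also have $\Phi_{k+1}\ge\Phi_k$. By (1),

$$
\|g_k(Q_k)\|\le G,\qquad \|g_k(\hat Q_k)-g_k(Q_k)\|\le M\|\hat Q_k-Q_k\|_\infty,
$$

where $M=B(1+\bar A/b_{\min})$ and $G=MU/(1-\gamma)+\beta_1B/d_{\min}$.

Set $I_k=1$ for the first claim and $I_k=\mathbf 1\{\tau_\epsilon>k\}$ for the second. In both cases $I_k$ is $\mathcal H_k$-measurable and nonincreasing in $k$. Apply Lemma 1 at $\theta_k$ with

$$
u=k^{-a}g_k(Q_k),\qquad w=k^{-a}\big(g_k(\hat Q_k)-g_k(Q_k)\big).
$$

By Assumption 3 and (2), $\mathbb E[\nabla\Phi_k(\theta_k)^\top u\mid\mathcal H_k]=k^{-a}\mathcal F_k$. Multiplying by $I_k$ and taking expectations therefore gives

$$
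\mathbb E[I_k(Y_{k+1}-Y_k)]\ge k^{-a}\Big(\mathbb E[I_k\mathcal F_k]-cG^2k^{-a}-cMC_Qk^{-b}\Big).
\tag{5}
$$

Fix $n\ge1$. On every run, the sum $\sum_{k=n+1}^{2n}I_k(Y_{k+1}-Y_k)$ telescopes and is at most $D$. So for some deterministic $k\in(n,2n]$, the left side of (5) is at most $D/n$. For this $k$,

$$
\mathbb E[I_k\mathcal F_k]\le 2D\,n^{a-1}+cG^2n^{-a}+cMC_Q\,n^{-b}\le Cn^{-l},
\tag{6}
$$

where $C=2D+cG^2+cMC_Q$.

For the first claim, take $n=\lfloor(C/\epsilon)^{1/l}\rfloor+1$. Then $\mathbb E\mathcal F_k<\epsilon$, so $K_\epsilon\le2n$. For the second, $I_k\mathcal F_k\ge\epsilon I_k\ge\epsilon I_{2n}$, so (6) gives $\mathbb P(\tau_\epsilon>2n)\le Cn^{-l}/\epsilon$. Take $n=\lfloor(C/(\delta\epsilon))^{1/l}\rfloor+1$. ∎

### A.1 Extension: Objectives Given by Their Gradients

This section is not needed for Theorem 1. It shows that the conclusion also holds when $J_{\rm RL}$, $J_{\rm ins}$ and $J_{\rm aux}$ are arbitrary bounded functions with

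$$
\nabla J_{\rm RL}=\mathbb E_{d_\theta,\pi_\theta}[Q^{\pi_\theta}\psi_\theta],\qquad
\nabla J_{\rm ins}=\mathbb E_{d_{\rm teacher},\pi_\theta}[Q^{\pi_\theta}\psi_\theta],\qquad
\nabla J_{\rm aux}=-\mathbb E_{d_\theta,\pi_{\rm teacher}}[\psi_\theta].
$$

The subscripts give the distributions of the state and the action. After adding a constant we may assume $J_{\rm aux}\ge0$, so only (3) has to be checked again.

Let $d_\theta$ be stationary for the student's state chain, and suppose that $m$ steps of this chain contract the $\ell^1$ distance between distributions by a factor $\kappa<1$, uniformly in $\theta$. This covers limiting distributions under uniform mixing. It holds automatically for the discounted occupancy measure used by Kumar et al. (2019) and Zhang et al. (2020). Indeed, that measure is stationary for the chain that restarts with probability $1-\gamma$, for which $m=1$ and $\kappa=\gamma$.

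Put $h=\|\theta-\theta'\|$. Since $\nabla\pi_\theta=\pi_\theta\psi_\theta$, the two action distributions at any state differ by at most $Bh$ in $\ell^1$. The Bellman equation and stationarity then give

$$
\|Q^{\pi_\theta}-Q^{\pi_{\theta'}}\|_\infty\le\gamma\|Q^{\pi_\theta}-Q^{\pi_{\theta'}}\|_\infty+\frac{UBh}{1-\gamma},
\qquad
\|d_\theta-d_{\theta'}\|_1\le\kappa\|d_\theta-d_{\theta'}\|_1+mBh .
$$

Thus every factor in the three gradients is bounded and Lipschitz in $\theta$. So is $\nabla\Phi_k$, uniformly in $k$, and (3) follows in the same way as (4).
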